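\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A one-stage convergence proof for gAEGD]
{A One-Stage Convergence Proof for the Generalized Energy-Based
Adaptive Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized energy-based adaptive gradient method (gAEGD) of Feng and Liu
finds an $\epsilon$-stationary point of a smooth non-convex function in
$O(1/\epsilon)$ iterations for every base step size, once its shift parameter
is large enough. The original proof waits for the effective step size to fall
below $1/L$ and then starts a descent argument. We give a short proof with no
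waiting stage. The idea is to apply the concave energy function to the
objective value plus the accumulated dissipation. This proves the theorem for
the same energy functions and parameters, with its explicit iteration counts.
For large steps it also removes the logarithmic term from the count and halves
the remaining term.
\end{abstract}

\maketitle

\section{Introduction}
This paper revisits the analysis by Feng and Liu \cite{FL} of an energy-based
method for the problem
\[
\min_{x\in\mathbb R^d} f(x),
\]
where $\nabla f$ is $L$-Lipschitz and $f^*:=\inf f>-\infty$. Their method,
gAEGD, is specified by an increasing concave energy function $\hat F$, a shift
$c>-f^*$, a base step size $\eta>0$ and an initial energy $r_0>0$. It reads
\begin{equation}\label{scheme}
r_{k+1}=\frac{r_k}{1+\eta\frac{F_k'}{F_k}\|\nabla f(x_k)\|^2},\qquad
x_{k+1}=x_k-\eta_k\nabla f(x_k),\qquad
\eta_k:=\eta\frac{r_{k+1}}{F_k},
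\end{equation}
with $F_k:=\hat F(f(x_k)+c)$ and $F_k':=\hat F'(f(x_k)+c)$. The choice
$\hat F(s)=\sqrt s$ gives the AEGD method of Liu and Tian \cite{LT}.

The main convergence result of \cite{FL}, Theorem 3.6 there, gives an explicit
$N=O(1/\epsilon)$ with $\min_{k\le N}\|\nabla f(x_k)\|^2<\epsilon$ whenever $c$
is at least an explicit threshold $c^*$. The difficulty is that the effective
step size $\eta_k$ may exceed $2/L$, so that $f(x_k)$ may increase. The proof
in \cite{FL} therefore has two stages. It bounds $F_k'/F_k$ from below, deduces
that $r_k$ decays geometrically while the gradients are large, estimates the
first time at which $r_k$ is small enough to force descent, and runs the
gradient descent analysis from that time on.

We work instead with the single sequence
\[
u_n=f(x_n)+\sum_{k<n}\eta_k\|\nabla f(x_k)\|^2 .
\]
Since $u_k\ge f(x_k)$, the slope of $\hat F$ at $u_k+c$ is at most $F_k'$.
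As a result, the estimate that bounds $f(x_n)$ from above also bounds $u_n$,
and by the same constant. An upper bound on $u_n$ is already a bound on the
weighted sum of all the squared gradients.

\subsection{Main Contribution}
\begin{itemize}
\item \textbf{A one-stage proof.} We prove \cite[Theorem 3.6]{FL} by
telescoping a single one-step inequality in two ways. The lower bound on
$F_k'/F_k$, the two-stage lemma \cite[Lemma 3.2]{FL}, the hitting time and the
restart are all replaced by one line, \eqref{second} below. The whole proof
consists of Lemmas \ref{onestep} and \ref{bounds} and the proof of Theorem
\ref{main}. Its only outside inputs are the descent lemma and the tangent
inequality for concave functions.

\item \textbf{A sharper count.} In the large-step case the logarithmic term
disappears, and the other term is divided by two.
\end{itemize}

\subsection{Related Works}
The only earlier proof of the theorem that we know is the one in \cite{FL}.
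A similar division into two stages appears in the deterministic analysis of
AdaGrad-Norm by Ward, Wu and Bottou \cite{WWB}.

Our treatment of the positivity of $\lim r_k$ is not new. Estimate \eqref{A}
is a form of the energy gap estimate \cite[Theorem 2.2]{FL}, whose square root
case is due to Liu, Nurbekyan, Tian and Yang \cite[Lemma 2.2]{LNTY}, following
\cite[Lemma 3.7]{LT}. We use it as in \cite[Lemmas 3.3 and 3.5]{FL}, and we
prove everything that we need.

The new ingredient is estimate \eqref{B}. It has two close predecessors, both
for the square root energy. First, \cite[Remark 2.7]{LNTY} bounds $f(x_n)$ by
summing the descent inequality with its gradient term dropped. This uses that
$F_kF_k'$ is constant for the square root. Second, \cite[Theorem 3.3]{LT} and
\cite[Theorem 2.6]{LNTY} give gradient bounds that come from summing the
recursion for $r_k$. For a general $\hat F$, that summation puts
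$\inf_kF_k'$ in the denominator, so it yields the order $1/\epsilon$ but not
the counts of \cite{FL}. The device of passing a running majorant through a
concave function is borrowed from the proof of Bihari's inequality \cite{B}.

Related scalar auxiliary variable optimizers are studied in \cite{LSZ,ZZL}.
The stationarity bound in \cite{ZZL} assumes a positive lower bound on the
analogue of $r_k/F_k$, whereas here such a bound is part of the conclusion.

\subsection{Organization}
Section \ref{sec:method} derives the one-step inequality, and Section
\ref{sec:theory} proves the theorem. Section \ref{sec:rates} is a supplement,
which records the resulting rates under a Kurdyka--\L ojasiewicz (KL)
condition. Section \ref{sec:discussion} comments on the scope of the argument.

\subsection{Notations}
The norm is Euclidean, $f_k:=f(x_k)$ and $\nabla f_k:=\nabla f(x_k)$. We write
$f\in C_L^{1,1}(\mathbb R^d)$ when $\nabla f$ is $L$-Lipschitz. Such functions
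obey the descent lemma \cite[Lemma 1.2.3]{N}:
\[
f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2 .
\]

\section{Method}\label{sec:method}
\subsection{Admissible energy functions}
The following conditions are in force throughout.

\begin{assumption}\label{ass}
The objective $f\in C_L^{1,1}(\mathbb R^d)$ has a finite infimum $f^*$, and
$f^*+c>0$. The function $\hat F:(0,\infty)\to(0,\infty)$ is differentiable,
strictly increasing, concave and unbounded.
\end{assumption}

Put $\phi(t):=\hat F(t+c)$ for $t\ge f^*$. Then $\phi'$ is positive and
non-increasing, $F_k=\phi(f_k)$ and $F_k'=\phi'(f_k)$. As in
\cite[Lemma 3.1]{FL}, define the constants
\begin{equation}\label{constants}
F^*:=\phi(f^*),\qquad
\bar F:=F_0+\frac{L\eta r_0^2}{4F^*},\qquad
\bar f:=\phi^{-1}(\bar F).
\end{equation}

\subsection{A one-step inequality}
Define the dissipation $\sigma_k$ and the scaled energy $q_k$ by
\[
\sigma_k:=\eta_k\|\nabla f_k\|^2,\qquad q_k:=\frac{L\eta r_k^2}{4F^*},
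\]
so that $\bar F=F_0+q_0$. By \eqref{scheme}, $r_k$ is positive and
non-increasing, and we denote its limit by $r^*$. The update of $r_k$ and the
descent lemma say, respectively, that
\begin{align}
r_k-r_{k+1}&=F_k'\sigma_k,\label{energy}\\
f_{k+1}-f_k+\sigma_k&\le\tfrac12L\eta_k\sigma_k.\label{descent}
\end{align}

\begin{lemma}\label{onestep}
For every $k\ge0$, we have $F_k'\,(f_{k+1}-f_k+\sigma_k)\le q_k-q_{k+1}$.
\end{lemma}

\begin{proof}
By \eqref{descent} and \eqref{energy}, and since $F_k\ge F^*$ and
$2r_{k+1}\le r_k+r_{k+1}$, the left side is at most
\[
\frac{L\eta}{2F_k}\,r_{k+1}(r_k-r_{k+1})
\le\frac{L\eta}{4F^*}(r_k^2-r_{k+1}^2).\qedhere
\]
\end{proof}

\section{Convergence theory: non-convex optimization}\label{sec:theory}
We first sum Lemma \ref{onestep} in two ways. No restriction on $\eta$ or
$r_0$ is needed for this.

\begin{lemma}\label{bounds}
For every $n\ge0$,
\begin{align}
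F_n+(r_0-r_n)&\le\bar F,\label{A}\\
u_n:=f_n+\sum_{k<n}\sigma_k&\le\bar f.\label{B}
\end{align}
\end{lemma}

\begin{proof}
The concave function $\phi$ lies below its tangents. The tangent at $f_k$,
together with \eqref{energy} and Lemma \ref{onestep}, gives
\begin{equation}\label{first}
(F_{k+1}-F_k)+(r_k-r_{k+1})\le F_k'\,(f_{k+1}-f_k+\sigma_k)\le q_k-q_{k+1}.
\end{equation}
Since $u_k\ge f_k$, the tangent at $u_k$ has slope $0<\phi'(u_k)\le F_k'$.
Hence Lemma \ref{onestep} and $q_k\ge q_{k+1}$ give
\begin{equation}\label{second}
\phi(u_{k+1})-\phi(u_k)\le\phi'(u_k)\,(f_{k+1}-f_k+\sigma_k)
\le\frac{\phi'(u_k)}{F_k'}(q_k-q_{k+1})\le q_k-q_{k+1}.
\end{equation}
Sum over $k<n$. Then \eqref{first} yields \eqref{A}, and \eqref{second} yields
$\phi(u_n)\le F_0+q_0=\phi(\bar f)$, which is \eqref{B}.
\end{proof}

The threshold on the shift in \cite{FL} is
\[
c^*:=\min_{a\in(0,1)}\max\Big\{(\hat F')^{-1}\Big(\frac{ar_0}{f_0-f^*}\Big),\
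\hat F^{-1}\Big(\frac{L\eta r_0}{4(1-a)}\Big)\Big\}-f^*.
\]
Because $\hat F'$ decreases and $\hat F$ increases, the condition $c\ge c^*$
says that
\begin{equation}\label{cstar}
\phi'(f^*)(f_0-f^*)\le ar_0\quad\text{and}\quad q_0\le(1-a)r_0
\qquad\text{for some }a\in(0,1).
\end{equation}
We also read $c\ge c^*$ as \eqref{cstar} when an expression in $c^*$ is
undefined, for instance when $f_0=f^*$. If $\hat F'(s)\to0$ as $s\to\infty$,
then \eqref{cstar} holds for all large $c$.

We can now prove the theorem. Its last assertion is \cite[Theorem 3.6]{FL}.

\begin{theorem}\label{main}
In addition to Assumption \ref{ass}, let $\hat F$ be strictly concave with
$\hat F'(s)\to0$ as $s\to\infty$. Let $\eta>0$, $r_0>0$ and $c\ge c^*$. Then
$r^*>0$ and
\begin{equation}\label{sum}
\sum_{k=0}^\infty\|\nabla f_k\|^2\le\frac{\bar F\Delta}{\eta r^*}
\end{equation}
with $\Delta=\bar f-f^*$. If $r_0\le F^*/(L\eta)$, then \eqref{sum} also holds
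with $\Delta=2(f_0-f^*)$.

In particular, for every $\epsilon>0$ we have
$\min_{k\le N}\|\nabla f_k\|^2<\epsilon$, where
\begin{subequations}\label{N}
\begin{align}
N&=\left\lceil\frac{2\bar F(f_0-f^*)}{\eta r^*\epsilon}\right\rceil
&&\text{if }r_0\le\frac{F^*}{L\eta},\label{Na}\\
N&=\left\lceil\max\Big\{\frac{\ln(L\eta r_0/F^*)}
{\ln(1+\underline\alpha\eta\epsilon)},1\Big\}
+\frac{2\bar F(\bar f-f^*)}{\eta r^*\epsilon}\right\rceil
&&\text{if }r_0>\frac{F^*}{L\eta},\label{Nb}
\end{align}
\end{subequations}
and $\underline\alpha:=\phi'(\bar f)/\bar F$.
\end{theorem}

\begin{proof}
Take $a$ as in \eqref{cstar}. Then $F_0-F^*<ar_0$, by strict concavity if
$f_0>f^*$ and trivially otherwise. So \eqref{A} and $F_n\ge F^*$ give
\[
r^*\ge r_0-(F_0-F^*)-q_0>0 .
\]
By \eqref{B}, $\sum_k\sigma_k\le\bar f-f^*$. If $r_0\le F^*/(L\eta)$, then
$L\eta_k\le1$ for all $k$, so \eqref{descent} gives
$\sigma_k\le2(f_k-f_{k+1})$ and $\sum_k\sigma_k\le2(f_0-f^*)$. By \eqref{A} we
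have $F_k\le\bar F$, hence $\sigma_k\ge(\eta r^*/\bar F)\|\nabla f_k\|^2$.
This proves \eqref{sum} for both values of $\Delta$.

Finally, by \eqref{sum}, one of the first $N+1$ squared gradient norms is less
than $\epsilon$ as soon as $N+1>\bar F\Delta/(\eta r^*\epsilon)$. Each count in
\eqref{N} satisfies this with the corresponding $\Delta$.
\end{proof}

\begin{remark}
The proof shows that \eqref{Nb} can be replaced by
\[
N=\left\lfloor\frac{\bar F(\bar f-f^*)}{\eta r^*\epsilon}\right\rfloor .
\]
Strict concavity and the condition on $c$ were used only to obtain $r^*>0$.
\end{remark}

\begin{remark}
The constants in Theorem \ref{main} are those defined in
\cite[Lemma 3.1]{FL}. In passing, \cite{FL} also writes $\bar F$ and $\bar f$
for $\sup_kF_k$ and $\sup_kf_k$. The counts \eqref{N} remain true with these
trajectory-dependent values. For \eqref{Na} the proof is unchanged. For
\eqref{Nb} one can use the counting idea of \cite{FL}, as follows. Let $m$ be
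the integer part of the quotient of logarithms, and suppose that
$\|\nabla f_k\|^2\ge\epsilon$ for all $k\le N$. Then
$r_{m+1}\le r_0(1+\underline\alpha\eta\epsilon)^{-m-1}\le F^*/(L\eta)$, so
$\sigma_k\le2(f_k-f_{k+1})$ for $k\ge m$. Summing gives
$(N-m+1)\epsilon\eta r^*/\bar F\le2(\bar f-f^*)$, contrary to \eqref{Nb}.
\end{remark}

\section{Convergence rates}\label{sec:rates}
For completeness we derive the rates of \cite[Theorem 4.1]{FL} from Theorem
\ref{main}. As in \cite{FL}, the argument is the standard one of
\cite{AMA,AB}, and we claim no novelty for it.

Let $S$ be the set of local minimizers and saddle points of $f$, a saddle point
being a stationary point that is not a local extremum. Fix $\mu,\delta>0$ and
$\alpha\in(0,2)$. The KL condition asks that every $\tilde x\in S$ be the
center of an open ball in which
\begin{equation}\label{KL}
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f(\tilde x))^\alpha
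\quad\text{whenever }0\le f(x)-f(\tilde x)\le\delta .
\end{equation}
The statement in \cite{FL}, which asserts convergence to a point of $S$, needs
two amendments. An accumulation point has to be assumed, since
$f(x)=\ln(1+e^x)$ has $S=\emptyset$ and satisfies the condition vacuously.
Also, a sequence that stops after finitely many steps may stop outside $S$, as
it does for $f(x)=\cos x$ and $x_0=0$.

\begin{theorem}
In the setting of Theorem \ref{main}, suppose that $r_0\le F^*/(L\eta)$, that
the KL condition holds, and that $\{x_k\}$ has an accumulation point
$\tilde x$. Put
\[
w_k:=f_k-f(\tilde x),\qquad Q:=\frac{\mu\eta r^*}{F_0},\qquad
\psi(w):=\sqrt{\frac2\mu}\,\frac{2}{2-\alpha}\,w^{1-\alpha/2}.
\]
Then $\nabla f(\tilde x)=0$ and $x_k\to\tilde x$. Unless $x_k=\tilde x$ for all
large $k$, we have $\tilde x\in S$ and $\alpha\ge1$, and there is an $N_1$ such
that, for all $k\ge N_1$, we have $0<w_k\le\delta$,
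$\|x_k-\tilde x\|\le\psi(w_k)$ and
\[
w_k\le
\begin{cases}
w_{N_1}e^{-Q(k-N_1)},&\alpha=1,\\[2pt]
\big(w_{N_1}^{1-\alpha}+(\alpha-1)Q(k-N_1)\big)^{-1/(\alpha-1)},&1<\alpha<2.
\end{cases}
\]
\end{theorem}

Inserting these bounds into $\psi$ gives the rates and constants of \cite{FL}.

\begin{proof}
By \eqref{sum}, $\nabla f(\tilde x)=0$. Since $w_k-w_{k+1}\ge\sigma_k/2$, we
have $w_k\downarrow0$ and $F_k\le F_0$. If some $w_k$ vanishes, then
$\sigma_k=0$, and the sequence is constant and equal to $\tilde x$ from there
on. Otherwise $\tilde x$ is not a local maximizer, so $\tilde x\in S$. Let $B$
be its ball, of radius $\rho$. If $x_k\in B$ and $w_k\le\delta$, then concavity
of $\psi$ and \eqref{KL} give
\[
\psi(w_k)-\psi(w_{k+1})\ge\psi'(w_k)\frac{\sigma_k}{2}
=\frac{\|\nabla f_k\|\,\|x_{k+1}-x_k\|}{\sqrt{2\mu w_k^\alpha}}
\ge\|x_{k+1}-x_k\|.
\]
Choose $N_1$ with $w_{N_1}\le\delta$ and
$\|x_{N_1}-\tilde x\|+\psi(w_{N_1})<\rho$. Summing the last display shows, by
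induction, that $x_k\in B$ for all $k\ge N_1$. It then shows that the path from
$x_k$ onward has length at most $\psi(w_k)$. Thus $x_k\to\tilde x$ and
$\|x_k-\tilde x\|\le\psi(w_k)$.

For $k\ge N_1$, \eqref{KL} and $\eta_k\ge\eta r^*/F_0$ give
$w_k-w_{k+1}\ge Qw_k^\alpha$, so $\int_{w_{k+1}}^{w_k}t^{-\alpha}\,dt\ge Q$.
Therefore
\[
\int_{w_k}^{w_{N_1}}t^{-\alpha}\,dt\ge Q(k-N_1).
\]
For $\alpha<1$ this is impossible for large $k$, because the left side is
bounded. For $\alpha\ge1$, evaluating the integral gives the stated bounds.
\end{proof}

\section{Discussion}\label{sec:discussion}
The two-stage behavior found in \cite{FL} describes how the effective step size
evolves, but the complexity bound does not depend on it. By \eqref{B}, the
inequality
\[
\sum_{k=0}^\infty\eta_k\|\nabla f_k\|^2\le\bar f-f^*
\]
holds for every $\eta>0$, $r_0>0$ and $c>-f^*$, and it includes the steps on
which the objective increases. The only role of a large shift is to keep
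$\eta_k$ away from zero. We have not tried to find the weakest condition under
which $r^*>0$, and the stochastic method of \cite{FL} is not covered here.

\end{document}
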